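# Reweighted Minimum Sum of Distances Estimator: Near-Optimal Stability for Every Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*— A state is to be recovered from $m$ measurements $y=Ax_0+z+e$, where $z$ is noise and $e$ has at most $T$ nonzero entries of any size. Sharon, Wright and Ma bounded the error of the $\ell^1$ estimator by $K_T\|z\|_2$ for every $T$ below its breakdown point $T^*$. We show that $K_T$ can exceed the best constant achievable by any estimator by an arbitrarily large factor, and that no fixed weighting or Huber-type cost repairs this. We then give a polynomial-time estimator that is within a factor $4\sqrt{mT^*/(T^*-T)}$ of the best constant, for every $A$ and every $1\le T<T^*$. For $T\le T^*/2$ this factor is $O(\sqrt m)$, and the exponent $1/2$ is optimal unless P = NP. We also determine the exact constant of the $\ell^1$ estimator.**

## I. INTRODUCTION

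Many estimation tasks reduce to recovering $x_0\in\mathbb R^n$ from

$$y=Ax_0+z+e,\qquad \|e\|_0\le T, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $n$, $z$ is noise, and $e$ models up to $T$ faulty sensors. The standard tractable method is the Minimum Sum of Distances (MSoD) estimator

$$\hat x\in\arg\min_x\|y-Ax\|_1 .$$

Its error is bounded independently of $e$ exactly when $T$ is below a breakdown point $T^*$ determined by $A$ [1], [2].

Call the *gain* of an estimator the smallest $\gamma$ such that its Euclidean error under (1) never exceeds $\gamma\|z\|_2$. When minimizers are not unique, the bound must hold for all of them. The main theorem of Sharon, Wright and Ma [1, Theorem 3.1] bounds the gain of MSoD by

$$K_T=\max_{J\in Q_T}1/\sigma(A_J).$$

Here $\sigma(A_J)$ is the least singular value of a row submatrix, and the family $Q_T$ is recalled in Section IV. They also ask whether reweighting the rows can improve the estimator.

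Later bounds for general matrices rest on a margin such as

$$\gamma_T=\min_{v\ne0,\;|S|=T}\frac{\|A_{S^c}v\|_1-\|A_Sv\|_1}{\|Av\|_1}.$$

Flores and Briceño-Arias [3] and Flores [4] prove and refine the inequality $\|A(\hat x-x_0)\|_1\le2\|z\|_1/\gamma_T$, and also treat Huber's estimator. Bako [5] gives bounds of this type for a wider class of convex costs. For Gaussian matrices with $m/n$ large, the margin stays bounded away from zero at any corrupted fraction below about $0.239$ [6]. For a general matrix it can be arbitrarily small, even when the state is well determined by the data.

The natural benchmark is instead

$$\Lambda_T=\max_{|D|\le2T}1/\sigma(A_{D^c}).$$

No estimator has gain below $\Lambda_T$. Least trimmed squares [7] has gain at most $2\Lambda_T$, but on general matrices its objective is NP-hard to approximate within any factor [8].

In this paper we compete with $\Lambda_T$ under the sole hypothesis $T<T^*$ of [1]. We construct a reweighted MSoD estimate $\tilde x$, computed from $O(m^2)$ linear programs, with

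$$\|\tilde x-x_0\|_2\le4\sqrt{\frac{mT^*}{T^*-T}}\;\Lambda_T\,\|z\|_2 . \tag{2}$$

To our knowledge, no earlier guarantee for a polynomial-time estimator is within any function of $m$ of $\Lambda_T$ on this whole range. Section IV replaces $K_T$ by the exact gain of MSoD. Section V shows that the power of $m$ in (2) cannot be lowered in polynomial time unless P = NP. Section VI gives $12\times2$ matrices on which the gain in (2) is at most $72$, while that of every weighted $\ell^1$ or Huber estimator is arbitrarily large.

## II. PRELIMINARIES

Write $[m]=\{1,\dots,m\}$, and let $a_i^{\top}$ be the rows of $A$. For $J\subseteq[m]$, $u_J$ and $A_J$ keep the entries and rows in $J$, and $\sigma(A_J)=\min_{\|v\|_2=1}\|A_Jv\|_2$.

As in [1], $T^*$ is the least size of a set $F$ with $\|A_Fv\|_1\ge\|A_{F^c}v\|_1$ for some $v\neq0$. Thus $T^*\le(m+1)/2$, and

$$\|A_Fv\|_1<\|A_{F^c}v\|_1\quad\text{whenever } v\ne0,\ |F|<T^*. \tag{3}$$

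Given data (1), we fix a set $S$ of size $T$ containing the support of $e$. Moving $z_S$ into $e$ only decreases the noise, so in proving upper bounds we may assume $z_S=0$.

*Definition 2.1:* The *trimmed residual* of $x$ is $\rho(x)=\min_{|D|=T}\|(y-Ax)_{D^c}\|_2$.

The next lemma is standard; see [9], [10] for arguments of this kind.

*Lemma 2.1:* Every estimator has gain at least $\Lambda_T$. If $T<T^*$, then $\Lambda_T<\infty$. If $\Lambda_T<\infty$, then every $x$ satisfies

$$\|x-x_0\|_2\le\Lambda_T\big(\rho(x)+\|z\|_2\big). \tag{4}$$

*Proof:* Let $D$ and a unit vector $v$ attain $\|A_{D^c}v\|_2=1/\Lambda_T$. Split $D$ into $D_1,D_2$ of size at most $T$. Let $y$ equal $Av$ on $D_1$, $-Av$ on $D_2$, and zero elsewhere. Both $x_0=v$ and $x_0=-v$ explain $y$ with noise of norm $1/\Lambda_T$, and any estimate is at distance at least $1$ from one of them.

If $A_{D^c}v=0$, then $D_1$ or $D_2$ carries at least half of $\|Av\|_1$, so $T\ge T^*$.

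For (4), let $D$ be the union of $S$ and a set attaining $\rho(x)$, and note that $A_{D^c}(x-x_0)=z_{D^c}-(y-Ax)_{D^c}$. ∎

## III. PROOF OF NEAR-OPTIMAL STABILITY

*Definition 3.1:* For $D\subseteq[m]$, the cost after deleting $D$ and its optimal value are

$$C_D(x)=\|(y-Ax)_{D^c}\|_1,\qquad c(D)=\min_xC_D(x).$$

The estimator guesses $g$ corrupted measurements. It ranks the others by how far the optimal cost falls when each is deleted, and then gives the unsuspected measurements a slightly larger weight.

**Algorithm 1** Reweighted MSoD

Input: $A$, $y$, and integers $T\ge1$ and $0\le g\le T$.

- **for** each $G\subseteq[m]$ with $|G|=g$ **do**
  - Compute $c(G\cup\{i\})$ for all $i\notin G$.
  - Let $D_G$ consist of $G$ and the $T-g$ indices with the smallest values.
  - Find $x_G\in\arg\min_x\ C_G(x)+\frac1{2T+1}C_{D_G}(x)$.
- **end for**

Output: the candidate $\tilde x=x_G$ with the smallest $\rho(x_G)$.

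All ties may be broken arbitrarily. Our main theorem bounds the error of this output.

***Theorem 3.1:*** Suppose that $\Lambda_T<\infty$ and $k:=2(T^*-T)+g-2\ge1$. Then, for all data (1),

$$\|\tilde x-x_0\|_2\le\Lambda_T\Big(\|z\|_2+3\sqrt{1+T/k}\;\|z\|_1\Big). \tag{5}$$

In particular, with $g=1$, the bound (2) holds for every $A$ and every $1\le T<T^*$.

Three comments precede the proof. First, the gain in (2) is at most $4m\Lambda_T$ on the whole range, and at most $6\sqrt m\,\Lambda_T$ when $T\le T^*/2$.

Second, the algorithm solves at most $(m+1)\binom mg$ linear programs. It does not use $T^*$, $\Lambda_T$ or the noise level. If $T\le T^*-2$, one may take $g=0$ and solve only $m+1$ programs.

Third, the theorem reaches past the breakdown point. For $T=T^*+d$ with fixed $d\ge0$ and $2d+3\le T$, take $g=2d+3$. The running time remains polynomial, and the gain is finite whenever that of any estimator is finite. The gain of MSoD is infinite there.

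The proof has three steps. We show that deleting a few clean measurements cannot lower the optimal cost much. It follows that the ranking misses only small corruptions. Finally, the reweighted cost controls both the largest clean residuals and the sum of all clean residuals, and hence their Euclidean norm.

For the rest of this section, fix $G\subseteq S$ with $|G|=g$, and put

$$S'=S\setminus G,\qquad E=\|e_{S'}\|_1,\qquad\eta=\|z\|_1,\qquad D=D_G .$$

*Lemma 3.2:* If $F\subseteq S^c$ and $|F|\le k$, then $c(G\cup F)\ge E-\eta$.

*Proof:* We have $|G\cup F|\le g+k=2(T^*-1-|S'|)$. We can therefore split $G\cup F$ into $H_1,H_2$ with $|S'\cup H_j|<T^*$ for $j=1,2$. Let $R=S^c\setminus F$, take any $x$, and put $u=A(x-x_0)$. By (3),

$$\|u_{S'}\|_1+\|u_{H_1}\|_1\le\|u_{H_2}\|_1+\|u_R\|_1 ,$$

and the same holds with $H_1,H_2$ exchanged. Adding the two inequalities gives $\|u_{S'}\|_1\le\|u_R\|_1$. Hence

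$$C_{G\cup F}(x)=\|(e-u)_{S'}\|_1+\|(z-u)_R\|_1\ge E-\|u_{S'}\|_1+\|u_R\|_1-\eta\ge E-\eta .\qquad∎$$

*Lemma 3.3:* Every $j\in S\setminus D$ has $|e_j|\le2\eta$. Consequently $C_D(x_0)\le(2T+1)\eta$.

*Proof:* Let $j\in S\setminus D$. Since $|D|=|S|$, there is an index $i\in D\setminus S$. Neither $i$ nor $j$ lies in $G$, and the algorithm preferred $i$ to $j$. Lemma 3.2 gives

$$E-\eta\le c(G\cup\{i\})\le c(G\cup\{j\})\le C_{G\cup\{j\}}(x_0)=E-|e_j|+\eta .$$

The second claim follows from $C_D(x_0)\le\eta+\|e_{S\setminus D}\|_1$. ∎

*Lemma 3.4:* $\rho(x_G)\le3\eta\sqrt{1+T/k}$.

*Proof:* Let $r=y-Ax_G$. Note that $k\le2T^*-T-2<m-T$. Let $F\subseteq S^c$ index the $k$ entries of $r_{S^c}$ that are largest in magnitude, and put $\alpha=\|r_F\|_1$.

By Lemma 3.3, the reweighted cost at $x_0$ is at most $(E+\eta)+\eta$. By Lemma 3.2,

$$C_G(x_G)=C_{G\cup F}(x_G)+\alpha\ge E-\eta+\alpha .$$

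Since $x_G$ minimizes the reweighted cost,

$$\alpha+\frac{\|r_{D^c}\|_1}{2T+1}\le3\eta .$$

In particular $\alpha\le3\eta$. Each of the at most $T$ entries of $r_{D\setminus S}$ has magnitude at most $\alpha$, so

$$\|r_{S^c}\|_1\le(2T+1)(3\eta-\alpha)+T\alpha=(3\eta-\alpha)+T(6\eta-\alpha). \tag{6}$$

The entries in $S^c\setminus F$ have magnitude at most $\alpha/k$. Therefore

$$\begin{aligned}\|r_{S^c}\|_2^2&\le\alpha^2+\frac\alpha k\|r_{S^c}\|_1\\ &\le\alpha^2+\alpha(3\eta-\alpha)+\frac Tk\,\alpha(6\eta-\alpha)\le9\eta^2\Big(1+\frac Tk\Big).\end{aligned}$$

Finally, $\rho(x_G)\le\|r_{S^c}\|_2$. ∎

*Proof of Theorem 3.1:* The output satisfies $\rho(\tilde x)\le\rho(x_G)$, so (4) and Lemma 3.4 give (5). If $g=1$ and $T<T^*$, then $\Lambda_T<\infty$ and $k\ge T^*-T$. Thus $1+T/k\le T^*/(T^*-T)$, and $\|z\|_1\le\sqrt m\|z\|_2$ gives (2). ∎

*Remark 3.1:* Suppose that noise is measured in $\ell^1$, and that $\rho$ and $\sigma$ are redefined with the $\ell^1$ norm on $\mathbb R^m$. Lemma 2.1 is unchanged, and (6) gives $\rho(\tilde x)\le(6T+3)\eta$. The algorithm is then within a factor $6T+4$ of the best gain, independently of $m$ and $n$.

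## IV. COMPUTING THE GAIN OF THE MSoD ESTIMATOR

To see what reweighting achieves, we determine the gain $\Gamma_T$ of MSoD itself. Throughout this section $T<T^*$.

In [1], a set $J$ belongs to $Q_T$ if there are a unit vector $v$ with $\|A_Jv\|_2=\sigma(A_J)$ and a set $S\subseteq J^c$ of size $T$ such that

$$\|A_{S\cup J}v\|_1\ge\tfrac12\|Av\|_1 . \tag{7}$$

We replace this scalar test by a vector equation.

*Definition 4.1:* Let $v$ be a unit vector, and let $S,J$ be disjoint with $|S|=T$. The triple $(v,S,J)$ is *balanced* if some $s\in[-1,1]^m$ satisfies

$$A^{\top}s=0,\qquad s_i\,a_i^{\top}v=|a_i^{\top}v|\quad\text{for all } i\notin S\cup J .$$

Let $B_T$ be the family of sets $J$ that occur in a balanced triple with $\|A_Jv\|_2=\sigma(A_J)$.

Expanding $s^{\top}Av=0$ shows that every balanced triple satisfies (7). Thus $B_T\subseteq Q_T$.

*Theorem 4.1:* $\displaystyle\Gamma_T=\max_{J\in B_T}1/\sigma(A_J)\le K_T$.

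The reduction to singular vectors is an idea of [1]. Related exact formulas are known for Hoffman constants of linear programs [11].

*Proof:* Balanced triples exist: take $J=S^c$ and $s=0$. By compactness, $\|A_Jv\|_2$ attains a minimum $\mu$ over them. By (3) and (7), $\mu>0$.

Let $\hat x\ne x_0$ be an MSoD estimate, and put $u=A(\hat x-x_0)$. Optimality provides $s\in[-1,1]^m$ with $A^{\top}s=0$ and $s_i=\operatorname{sign}(u_i-z_i-e_i)$ whenever the argument is nonzero. Let $J=\{i\notin S:s_iu_i\ne|u_i|\}$. If $i\notin S$ and $|z_i|<|u_i|$, then $s_i=\operatorname{sign}(u_i)$. Hence $|z_i|\ge|u_i|$ on $J$. The normalized error forms a balanced triple with $S$ and $J$, so

$$\|z\|_2\ge\|u_J\|_2\ge\mu\|\hat x-x_0\|_2 .$$

Conversely, take a triple attaining $\mu$. Set $x_0=0$. Let $z$ equal $Av$ on $J$, let $e$ equal $Av$ on $S$, and let both vanish elsewhere. The vector $s$ certifies that $v$ minimizes $\|y-Ax\|_1$. The error is $1$ and the noise has norm $\mu$. Thus $\Gamma_T=1/\mu$.

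In this minimizing triple, add to $J$ every $i\notin S$ with $a_i^{\top}v=0$. The triple stays balanced, and $\|A_Jv\|_2$ is unchanged. The same $s$ now balances $(v',S,J)$ for all unit $v'$ near $v$. Hence $v$ is a local minimizer of the Rayleigh quotient of $A_J^{\top}A_J$, and therefore a global one. So $J\in B_T$ and $\sigma(A_J)=\mu$. Every other member of $B_T$ has $\sigma(A_J)\ge\mu$ by the definition of $\mu$. ∎

*Example 4.1 ($K_T/\Gamma_T$ is unbounded):* For $0<\varepsilon\le1/10$, take the rows

$$a_1=(\varepsilon,1),\quad a_2=(\varepsilon,-1),\quad a_3=(1,1),\quad a_4=(1,-1),\quad a_5=(2-2\varepsilon,1).$$

With $h=(a_1-a_2)/2$ and $\theta=1/(2-2\varepsilon)$,

$$a_{1,2}=\tfrac{\varepsilon\pm1}2a_3+\tfrac{\varepsilon\mp1}2a_4,\qquad a_{3,4}=\theta a_5+(\pm1-\theta)h,\qquad a_5=(1-\varepsilon)(a_3+a_4)+h .$$

Each row is a combination of the others with coefficients of magnitude below $1$, so $T^*\ge2$.

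Let $T=1$ and $J=\{1,2\}$. Up to sign, the least singular vector is $v=(1,0)$, and (7) holds exactly for $S=\{5\}$. Thus $K_1\ge1/(\sqrt2\varepsilon)$. The same $v$ and $S$ give $\gamma_1\le\varepsilon$.

This triple is not balanced. With $s_3=s_4=1$, the first coordinate of $A^{\top}s=0$ forces $s_1=s_2=s_5=-1$, and then the second coordinate is $-1$. Every member of $B_1$ therefore contains some other pair of rows. Each such pair has determinant at least $0.8$ in magnitude and Frobenius norm at most $\sqrt7$. Hence $\Gamma_1\le\sqrt7/0.8<4$.

Balanced triples also give a bound for MSoD that needs no margin.

*Corollary 4.2:* If $\ell:=T^*-1-T\ge1$, then

$$\Gamma_T\le\Lambda_T\sqrt{\frac{m^2}{\ell^2}+\frac m{T+1}} .$$

*Proof:* Take a balanced triple with $\|A_Jv\|_2=1/\Gamma_T$. Let $b_1\ge b_2\ge\cdots$ be the magnitudes of the entries of $A_{S^c}v$, and put $\beta=b_1+\dots+b_\ell$. By (3), $\|A_Sv\|_1+\beta<\frac12\|Av\|_1$. So (7) gives $\beta\le\|A_Jv\|_1\le\sqrt m/\Gamma_T$.

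We have $b_i\le\beta/(T+1)$ for $T<i\le\ell$, and $b_i\le\beta/\ell$ for $i>\ell$. Therefore

$$\Lambda_T^{-2}\le\sum_{i>T}b_i^2\le\beta^2\Big(\frac1{T+1}+\frac m{\ell^2}\Big).$$

Substituting the bound on $\beta$ finishes the proof. ∎

*Example 4.2 (the term $m/\ell$ is necessary):* Let $T\ge1$, $\ell\ge0$, $N\ge2T+\ell$ and $\ell<\kappa\le\ell+1$. Let $A$ be a single column with $T$ entries $(N-\kappa)/T$, then $N$ entries $1$, then $N$ entries $\kappa/N$. The entries are nonincreasing and sum to $2N$, so $T^*=T+\ell+1$.

Take the first group as $S$ and the last as $J$. The vector $s$ equal to $1$ on the middle group and $-1$ elsewhere balances $(1,S,J)$. Thus $\Gamma_T\ge\sqrt N/\kappa$, while $\Lambda_T\le1/\sqrt{N-T}$. It follows that

$$\Gamma_T/\Lambda_T\ge(N-T)/\kappa\ge m/(5\kappa).$$

For fixed $T$ and $T^*$, MSoD can therefore lose a factor of order $m$, where Algorithm 1 loses at most order $\sqrt m$. At $T=T^*-1$ we may let $\kappa\to0$, and the loss of MSoD is unbounded for fixed $m$.

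On other matrices $\Gamma_T$ is smaller than the constant in (2). Both depend only on $A$ and $T$, so the better estimator can be chosen at design time.

## V. COMPARISON TO OTHER ROBUST ESTIMATORS

### A. Trimming and Reweighting

Iterative trimming and reweighted $\ell^1$ methods [12], [13] judge a measurement by its residual at a current estimate. A poor estimate can fit the corrupted measurements exactly, as happens in Example 4.2. Algorithm 1 ranks by optimal costs, which are stable even when the minimizers are not.

Ranking constraints by the effect of their deletion on a linear program is a heuristic of Chinneck [14]. Two-level weights were analyzed for Gaussian matrices in [13]. Our contribution is the combination of these devices and its guarantee for every matrix.

### B. Arbitrary Polynomial-Time Estimators

Computational gaps are known for robust regression on unrestricted matrices [8] and for sparse regression [15]. To match (2), we need one for matrices on which MSoD does not break down.

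*Theorem 5.1:* There is a constant $c_0>0$ such that the following holds for every fixed integer $d\ge1$. Suppose that a polynomial-time algorithm, given rational $(A,T,y)$, has gain at most $c_0\sqrt{m/T}\,\Lambda_T$ whenever $d\le T\le T^*/2$ and $m\ge T^d$. Then P = NP.

Taking $d$ large excludes gain $O(m^{1/2-\varepsilon})\Lambda_T$ on the range $T\le T^*/2$, for every $\varepsilon>0$.

*Proof:* We use the PCP theorem [16] in the following form. There are $\delta\in(0,1)$ and a polynomial-time map from Boolean formulas to 3CNF formulas with three distinct variables per clause. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a fraction $\delta$ of the output clauses.

Given two formulas, apply this map and take disjoint copies. We obtain formulas $\varphi_0,\varphi_1$ on disjoint variables, each with the same number $T\ge d$ of clauses. Assuming that exactly one is satisfiable, we show how to identify it.

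*Step 1: a subspace.* Let $p\in\mathbb R^{14T}$ have one coordinate for each clause and each of its seven satisfying local assignments. Let $W$ be the subspace defined by two conditions:

- The coordinates of every clause have the same sum $t(p)$.
- For each variable $\xi$, the sum of the coordinates that set $\xi$ true has the same value $\mu_\xi$ in every clause containing $\xi$.

Let $\bar p=(\bar p^0,\bar p^1)$ equal $1/4$ on the local assignments with an odd number of true literals, and zero elsewhere. Then $\bar p\in W$, $t(\bar p)=1$ and $\|\bar p\|_2^2=T/2$.

We claim that

$$\|p_{D^c}\|_2^2\ge t(p)^2\,\delta T/56\qquad(p\in W,\ |D|\le2T). \tag{8}$$

We may assume $t(p)=1$ and $|D|=2T$. Call a clause *heavy* if its coordinates outside $D$ have $\ell^1$ norm at least $1/2$. Set each $\xi$ true exactly when $\mu_\xi>1/2$.

Suppose a clause is not heavy and has exactly one coordinate in $D$. For each of its variables, $\mu_\xi$ differs by less than $1/2$ from the 0/1 value assigned by that coordinate. So the clause is satisfied.

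Clauses with no coordinate in $D$ are heavy. Since $|D|$ equals the number of clauses, they are at least as numerous as those with two or more. At least $\delta T$ clauses are violated, so at least $\delta T/2$ are heavy. Each heavy clause contributes at least $1/28$ to $\|p_{D^c}\|_2^2$, which proves (8).

*Step 2: the matrix.* By Gaussian elimination, find a basis matrix $P$ of $\{p\in W:t(p)=0\}$ that contains an identity submatrix. Then $\|P\zeta\|_2\ge\|\zeta\|_2$. Put $L=18T^d$. For $x=(t,\zeta)$ define

$$p=t\bar p+LT\,P\zeta,\qquad Ax=\big(p,\tfrac3Lp,\dots,\tfrac3Lp\big),$$

with $L$ scaled copies. The map $x\mapsto p$ is a bijection onto $W$, and $m=14T(L+1)$. Any $2T$ entries of $Ax$ have total magnitude at most $(1+6T/L)\|p\|_1\le\frac13\|Ax\|_1$. So $T^*>2T$.

Let $|D|\le2T$ and $w=\|A_{D^c}x\|_2$. By (8), $|t|\le w\sqrt{56/(\delta T)}$. Some scaled copy avoids $D$, so $\|p\|_2\le Lw/3$. This gives $\|\zeta\|_2\le w/(3T)+|t|$. Hence $\Lambda_T\le16/\sqrt{\delta T}$.

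*Step 3: the data.* Let $y$ equal $(\bar p^0,0)$ on the first block and zero on the scaled copies. Let $\varphi_b$ be the satisfiable formula, and let $\pi$ be the 0/1 vector of a satisfying assignment. Choose $x_0$ so that

$$p=(\bar p^0-\pi,\,0)\ \text{ if }b=0,\qquad p=(\bar p^0,\,\pi)\ \text{ if }b=1 .$$

Then $t=b$ and $\|p\|_2^2\le2T$. The first block of $y-Ax_0$ has $T$ nonzero entries, which form $e$. The other blocks form $z$, and $\|z\|_2\le3\sqrt{2T/L}$. The error of the algorithm is thus at most

$$c_0\sqrt{14(L+1)}\cdot\frac{16}{\sqrt{\delta T}}\cdot3\sqrt{\frac{2T}L}\le\frac{264\,c_0}{\sqrt\delta}.$$

For $c_0=\sqrt\delta/600$ this is below $1/2$, so rounding the first coordinate reveals $b$.

We finish with Selman's selection argument [17]. Given a formula, fix its variables one at a time, applying the procedure to the two restrictions. The construction has $T^*>2T$ for any pair, so it always runs in polynomial time. If both restrictions are satisfiable, either choice is safe. If exactly one is, it is chosen. The final assignment satisfies the formula if and only if the formula is satisfiable. ∎

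## VI. APPLICATION – PLANAR POSITION ESTIMATION

Six sensors measure the projections of a planar position on the directions

$$a_i=\big(\cos\tfrac{i\pi}6,\ \sin\tfrac{i\pi}6\big),\qquad i=0,\dots,5 .$$

Six backup sensors of lower sensitivity have rows $\varepsilon a_i$, where $0<\varepsilon\le1/2$. Two of the twelve readings may be corrupted.

*Proposition 6.1:* Here $T=2<T^*$, and Algorithm 1 with $g=1$ has gain at most $72$. In contrast, take any cost $\sum_i\phi_i\big((y-Ax)_i\big)$ with even convex functions $\phi_i:\mathbb R\to\mathbb R$. There are data (1) with $\|z\|_2\le1$ for which some minimizer has error at least $1/(4\varepsilon)$.

The functions $\phi_i$ may depend on $A$ and on the noise bound. They include every fixed rescaling of the rows and every tuning of Huber's cost.

*Proof:* Extend the formula for $a_i$ to all integers $i$. By symmetry it suffices to consider a unit vector $v$ between $a_0$ and $a_1$. The numbers $a_i^{\top}v$ for $-2\le i\le3$ are nonnegative. The two largest occur at $i=0,1$ and are at least $\sqrt3/2$. Since $a_0=a_{-2}+a_2$ and $a_1=a_{-1}+a_3$, they make up exactly half of the sum over the six main sensors. With the backup rows they make up less than half, so $T^*\ge3$.

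Deleting four rows leaves two main rows, whose least singular value is at least $\sqrt{1-\cos(\pi/6)}>1/3$. Thus $\Lambda_2\le3$, and (2) gives gain at most $4\cdot6\cdot3=72$.

Now put $R=1/(2\varepsilon)$. For each main sensor, let $w_i\ge0$ be the right derivative of $\phi_i$ at $R$. With $S_j=\{j,j+1\}$ modulo $6$, define

$$\Delta_j=\sum_{i\in S_j}w_i|a_i^{\top}a_j|-\sum_{i\in\{0,\dots,5\}\setminus S_j}w_i|a_i^{\top}a_j| .$$

In $\sum_{j=0}^5\Delta_j$, each $w_i$ has coefficient $1+\frac{\sqrt3}2-\frac{\sqrt3}2-\frac12-\frac12=0$. So some $\Delta_j\ge0$.

Let $v=a_j$ and $x_0=0$. The two sensors in $S_j$ are corrupted and report $2R\,a_i^{\top}v$. The other main sensors report $0$. The backup sensors report $\varepsilon R\,a_i^{\top}v$, which is noise of norm $\sqrt3/2$.

Move $x$ in direction $v$ within the ball $\|x\|_2<R/2$.

- Each corrupted residual exceeds $R$ in magnitude and shrinks, so its cost falls at rate at least $w_i|a_i^{\top}v|$.
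- Each other main residual is below $R$ in magnitude, so its cost rises at rate at most $w_i|a_i^{\top}v|$.
- No backup residual grows in magnitude, because $|a_i^{\top}v|$ is either $0$ or at least $1/2$.

Since $\Delta_j\ge0$, the total cost does not increase. Minimizers exist because each $\phi_i$ is constant or coercive, and any minimizer inside the ball can be moved to its boundary. Hence some minimizer has norm at least $R/2=1/(4\varepsilon)$. ∎

## VII. CONCLUSION

The hypothesis $T<T^*$, under which [1] obtains a finite gain, suffices for a polynomial-time estimator whose gain is within $4\sqrt{mT^*/(T^*-T)}$ of the best possible. For worst-case gain, this gives an answer to the reweighting question of [1]: fixed weights can lose an unbounded factor, whereas weights computed from the data lose at most $4m$.

For $T\le T^*/2$ the exponent of $m$ is optimal unless P = NP, but a factor of order $\sqrt T$ separates Theorems 3.1 and 5.1. Closing that gap, and determining the best factor at $T=T^*-1$, remain open.
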